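\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}

\title[Kelvin-Voigt damping and delay: a time-domain proof]{A short time-domain proof of stability for an elastic-viscoelastic string with localized Kelvin-Voigt damping and a dominated internal or boundary delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wave equation; Kelvin-Voigt damping; Time delay; Energy method; Polynomial stability.}
\subjclass[2020]{35L05; 35B35; 93D15; 93D20}

\begin{document}

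\begin{abstract}
We give an elementary proof of the decay theorems of Ghader, Nasser and Wehbe for a string with Kelvin-Voigt damping on a subinterval and a delayed feedback, which acts either on that subinterval or at an elastic end. We assume that the coefficient of the delayed term is strictly smaller in modulus than that of the corresponding undelayed term. The energy then decays at least like $t^{-4}$ for data in the domain of the generator. It decays exponentially if the delay acts at one end and the damping reaches the other, fixed, end. The proof applies the energy inequality to a solution, to its time derivative and to its time primitives, and then interpolates the stress. It uses no spectral analysis and no frequency domain stability criterion.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{S1}

In a Kelvin-Voigt material the stress depends on the strain rate as well as on the strain, so that vibrations lose energy. When such a material is joined to an elastic one, short waves are mostly reflected at the junction, and the loss may be slow. A time delay in the feedback raises a second difficulty, since it can feed energy into the system.

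We consider the two models of this situation introduced by Ghader, Nasser and Wehbe in \cite{GNW}. The string occupies $(0,L)$, its viscoelastic part is $I=(\alpha,\beta)$, and $\chi$ is the characteristic function of $I$. The stiffness $\kappa$ takes positive constant values $\kappa_1,\kappa_2,\kappa_3$ on $(0,\alpha)$, $I$, $(\beta,L)$. The delay is $\tau>0$, and the coefficients $\delta_j$ are real. In the first model, $0\le\alpha<\beta<L$ and the delay acts at the end $x=L$:
\begin{equation}\label{sys1}
\begin{cases}
U_{tt}-\left[\kappa U_x+\delta_1\chi U_{xt}\right]_x=0, & 0<x<L,\ t>0,\\
U(0,t)=0,\quad U_x(L,t)=-\delta_3U_t(L,t)-\delta_2U_t(L,t-\tau), & t>0.
\end{cases}
\end{equation}
In the second model, $0\le\alpha<\beta\le L$ and the delay acts on $I$:
\begin{equation}\label{sys2}
\begin{cases}
U_{tt}-\left[\kappa U_x+\chi\left(\delta_1U_{xt}(x,t)+\delta_2U_{xt}(x,t-\tau)\right)\right]_x=0, & 0<x<L,\ t>0,\\
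U(0,t)=U(L,t)=0, & t>0.
\end{cases}
\end{equation}
In both, one prescribes $U$ and $U_t$ at $t=0$, and the delayed quantity for $-\tau<t<0$.

Let us recall the earlier work. In 1986, Datko, Lagnese and Polis \cite{DLP} showed that small delays can destabilize a boundary feedback for the string. In 2006, Xu, Yung and Li \cite{XYL} and Nicaise and Pignotti \cite{NP} proved exponential stability for wave equations in which an undelayed feedback dominates the delayed one. For discontinuous Kelvin-Voigt damping without delay, exponential stability was disproved in 1998 (see \cite{CLL,LL}). In 2005, Liu and Rao \cite{LR} obtained almost the energy decay rate $t^{-4}$. In 2014, Alves {\it et al.} \cite{Alves} established this rate and its optimality; see \cite{GNW2} for damping far from the boundary.

In 2020, Ghader, Nasser and Wehbe \cite{GNW} proved the rate $t^{-4}$ for Systems \eqref{sys1} and \eqref{sys2}, and exponential decay for System \eqref{sys1} with $\alpha=0$, under conditions on the $\delta_j$ recalled below. They show that the generator has no imaginary spectrum, estimate its resolvent, and apply the theorems of Arendt-Batty \cite{AB}, Borichev-Tomilov \cite{BT} and Huang-Pr\"uss \cite{Huang,Pruss}. In the same year, Akil, Badawi and Wehbe \cite{ABW} treated coupled strings with delay. In 2021, Han, Liu and Zhang \cite{HLZ} gave a short proof of the resolvent estimate when there is no delay and the damping, possibly degenerate, reaches one end. These two papers also rest on \cite{BT}.

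The aim of the present paper is to prove the decay theorems of \cite{GNW} by one direct energy argument. We obtain the following results (numbers in \cite{GNW} refer to its arXiv version of March 2020).
\begin{enumerate}
\item[1.] If $\delta_1>0$ and $|\delta_2|<\delta_3$, the energy of System \eqref{sys1} is $O(t^{-4})$ for data in the domain of the generator, and tends to zero for all data of finite energy. This is Theorem \ref{T-poly}, which contains \cite[Theorems 2.4 and 2.7]{GNW}.
\item[2.] If in addition $\alpha=0$, the decay is exponential. This is Theorem \ref{T-exp}, which contains \cite[Theorem 2.14]{GNW}.
\item[3.] If $|\delta_2|<\delta_1$, the conclusions of item 1 hold for System \eqref{sys2}. This is Theorem \ref{T-int}, which contains \cite[Theorem 3.2 and Remark 3.8]{GNW}; see Remark \ref{R-space} on the state space.
\end{enumerate}
The hypothesis of item 3 is that of \cite{GNW}. For System \eqref{sys1}, that paper assumes $\delta_1,\delta_3>0$ and $\kappa_3^2\delta_2^2<2\kappa_3\delta_3-1$. This is stronger than our hypothesis, because $2\kappa_3\delta_3-1\le\kappa_3^2\delta_3^2$.

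The idea is as follows. Both equations read $U_{tt}=\sigma_x$, where $\sigma$ is the stress. The energy inequality bounds $U_{xt}$ in $L^2(I\times(0,\infty))$. Applied to a time primitive of the solution, it bounds $U_x$, and hence $\sigma$. Applied to the time derivative, it bounds $U_{xtt}=\sigma_{xx}$. Thus two space derivatives of $\sigma$ cost one time derivative, and the trace of $\sigma$ at a junction, being half a space derivative, costs a quarter. The traces of the stress and the velocity control the elastic parts. In terms of the generator $\A$, the outcome is
\begin{equation}\label{key}
\int_0^\infty\|e^{t\A}X_0\|^2\,dt\le K\,\|X_0\|^{3/2}\|\A X_0\|^{1/2},\qquad X_0\in D(\A^2),
\end{equation}
and the rate $t^{-4}$ follows on comparing the times $t$ and $2t$.

Each tool is classical. The history variable and its weighted energies come from \cite{XYL,NP}, and the use of a time primitive goes back to Morawetz \cite{Mor}. The multiplier on the elastic parts is the standard one \cite{Kom}, and \cite{GNW} uses its stationary form. For decay deduced from integral inequalities, see Datko \cite{Datko} and Komornik \cite{Kom}; for the use of higher energies and interpolation, see \cite{Russell,ACK} and the abstract criterion in \cite{PSV}. Our contribution is the estimate of the stress in Lemma \ref{L-visc}, which lets these tools reach the full rate $t^{-4}$. We know of no earlier proof of this rate for these systems that avoids resolvent estimates. We do not study its optimality.

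Section \ref{S2} treats System \eqref{sys1}: well-posedness, polynomial decay and strong stability in Subsection \ref{S2.1}, and exponential decay in Subsection \ref{S2.2}. Section \ref{S3} treats System \eqref{sys2}. Appendix \ref{SA} states the Lumer-Phillips theorem and proves the interpolation inequality that we need. Throughout, $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the parameters of the system.

\section{String with local Kelvin-Voigt damping and a delayed boundary feedback}\label{S2}

In this section $0\le\alpha<\beta<L$, and we work under the hypothesis
\begin{equation}\tag{H}
\delta_1>0,\qquad |\delta_2|<\delta_3.
\end{equation}
Set $V=U_t$ and $\eta(\rho,t)=U_t(L,t-\rho\tau)$ for $0<\rho<1$, so that $\tau\eta_t+\eta_\rho=0$. As in \cite{GNW}, the energy is
\[
E(t)=\frac12\int_0^L\left(\kappa|U_x|^2+|V|^2\right)dx+\frac\tau2\int_0^1|\eta|^2\,d\rho .
\]

\subsection{Kelvin-Voigt damping away from the delayed end}\label{S2.1}

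\subsubsection{Well-posedness}
Let $H^1_L=\{U\in H^1(0,L): U(0)=0\}$ and $\HH=H^1_L\times L^2(0,L)\times L^2(0,1)$. For $X=(U,V,\eta)\in\HH$ we use the Hilbert norm
\[
\|X\|^2=\int_0^L\left(\kappa|U_x|^2+|V|^2\right)dx+\tau\kappa_3\delta_3\int_0^1|\eta|^2\,d\rho ,
\]
so that $E\lesssim\|X\|^2\lesssim E$. With the stress $\sigma=\kappa U_x+\delta_1\chi V_x$, System \eqref{sys1} becomes $X_t=\A X$, where
\begin{equation}\label{op}
\A X=\left(V,\ \sigma_x,\ -\tau^{-1}\eta_\rho\right)
\end{equation}
and $D(\A)$ consists of those $X\in\HH$ for which
\[
V\in H^1_L,\quad \sigma\in H^1(0,L),\quad \eta\in H^1(0,1),\quad \eta(0)=V(L),\quad \sigma(L)=-\kappa_3\left(\delta_3\eta(0)+\delta_2\eta(1)\right).
\]
This is the operator of \cite{GNW}, whose transmission conditions express the continuity of $U$, $V$ and $\sigma$.

\begin{Proposition}\label{P1}
Under {\rm(H)}, the operator $\A$ has a bounded inverse and generates a contraction semigroup on $\HH$. For $X_0\in D(\A)$, the solution $X(t)=e^{t\A}X_0$ satisfies
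\begin{equation}\label{diss}
\int_0^\infty\left(\|V_x\|_{L^2(I)}^2+\|\sigma-\kappa U_x\|_{L^2(I)}^2+|\eta(0,t)|^2+|\eta(1,t)|^2\right)dt\lesssim\|X_0\|^2 .
\end{equation}
\end{Proposition}

\begin{proof}
For $X\in D(\A)$, an integration by parts gives
\begin{equation}\label{diss0}
\begin{aligned}
2\re\langle\A X,X\rangle&=-2\delta_1\|V_x\|_{L^2(I)}^2+2\re\big(\sigma(L)\overline{\eta(0)}\big)+\kappa_3\delta_3\left(|\eta(0)|^2-|\eta(1)|^2\right)\\
&\le-2\delta_1\|V_x\|_{L^2(I)}^2-\kappa_3(\delta_3-|\delta_2|)\left(|\eta(0)|^2+|\eta(1)|^2\right).
\end{aligned}
\end{equation}
For $F=(f,g,h)\in\HH$, the equation $\A X=F$ has exactly one solution in $D(\A)$, given successively by
\begin{gather*}
V=f,\qquad \eta(\rho)=f(L)-\tau\int_0^\rho h,\\
\sigma(x)=-\kappa_3\left(\delta_3\eta(0)+\delta_2\eta(1)\right)-\int_x^Lg,\qquad U(x)=\int_0^x\frac{\sigma-\delta_1\chi f_x}{\kappa}.
\end{gather*}
These formulas show that $\|X\|\lesssim\|F\|$, so Theorem \ref{T-LP} applies. To get \eqref{diss}, integrate $\frac{d}{dt}\|X\|^2=2\re\langle\A X,X\rangle$ in time, and use \eqref{diss0} and $\sigma-\kappa U_x=\delta_1\chi V_x$.
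\end{proof}

In particular, $\|X_0\|\lesssim\|\A X_0\|$ on $D(\A)$, so $\|\A X_0\|$ is equivalent to the graph norm.

\subsubsection{Polynomial and strong stability}\label{S2.1.2}

\begin{Theorem}\label{T-poly}
Assume $0\le\alpha<\beta<L$ and {\rm(H)}. There is $C>0$ such that the energy of System \eqref{sys1} satisfies
\[
E(t)\le\frac{C}{t^4}\,\|\A X_0\|^2\qquad\text{for all } t>0,\ X_0\in D(\A).
\]
Moreover, $\|e^{t\A}X_0\|\to0$ as $t\to\infty$ for every $X_0\in\HH$.
\end{Theorem}

We need one lemma for the viscoelastic part and one for the remaining parts. In both, $X(t)=e^{t\A}X_0=(U,V,\eta)$ and $\sigma$ is its stress. We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$, where $Q=I\times(0,\infty)$.

\begin{lemma}\label{L-visc}
Under {\rm(H)}, for $X_0\in D(\A^2)$ and $\xi\in\{\alpha,\beta\}$,
\begin{gather}
\|U_x\|_Q+\|V\|_Q\lesssim\|X_0\|,\label{inside}\\
\int_0^\infty\left(|V(\xi,t)|^2+|\sigma(\xi,t)|^2\right)dt\lesssim\|X_0\|^{3/2}\|\A X_0\|^{1/2}.\label{trace}
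\end{gather}
\end{lemma}

\begin{proof}
The functions $\A^{-1}X(t)$ and $\A X(t)$ are the solutions with data $\A^{-1}X_0$ and $\A X_0$, both in $D(\A)$. By \eqref{op}, their second components are $U$ and $\sigma_x$. Applying \eqref{diss} to $\A^{-1}X$, $X$ and $\A X$ therefore gives
\[
\|U_x\|_Q\lesssim\|\A^{-1}X_0\|\lesssim\|X_0\|,\qquad \|\sigma-\kappa U_x\|_Q\lesssim\|X_0\|,\qquad \|\sigma_{xx}\|_Q\lesssim\|\A X_0\|.
\]
Hence, by the first inequality of Lemma \ref{L-GN},
\begin{equation}\label{stress}
\|\sigma\|_Q^2\lesssim\|X_0\|^2,\qquad \int_0^\infty\|\sigma\|_{H^2(I)}^2\,dt\lesssim\|\A X_0\|^2 .
\end{equation}
Now apply the last bound to the datum $\A^{-1}X_0\in D(\A^2)$. By \eqref{op}, the stress of $\A^{-1}X$ has $x$-derivative $V$, so
\[
\int_0^\infty\|V\|_{H^1(I)}^2\,dt\lesssim\|X_0\|^2 .
\]
This completes \eqref{inside}. It also gives the part of \eqref{trace} concerning $V$, since $|V(\xi)|\lesssim\|V\|_{H^1(I)}$ and $\|X_0\|\lesssim\|\A X_0\|$. Finally, the second inequality of Lemma \ref{L-GN} and H\"older's inequality yield
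\[
\int_0^\infty|\sigma(\xi,t)|^2\,dt\lesssim\int_0^\infty\|\sigma\|_{L^2(I)}^{3/2}\|\sigma\|_{H^2(I)}^{1/2}\,dt\le\|\sigma\|_Q^{3/2}\left(\int_0^\infty\|\sigma\|_{H^2(I)}^2\,dt\right)^{1/4},
\]
and we conclude by \eqref{stress}.
\end{proof}

\begin{lemma}\label{L-el}
Assume {\rm(H)}. Let $J$ be a nonempty interval among $(0,\alpha)$ and $(\beta,L)$, and let $\xi$ be either endpoint of $J$. For $X_0\in D(\A)$,
\begin{gather}
\int_0^\infty\!\!\int_J\left(\kappa|U_x|^2+|V|^2\right)dx\,dt\lesssim\|X_0\|^2+\int_0^\infty\left(|V(\xi,t)|^2+|\sigma(\xi,t)|^2\right)dt,\label{elastic}\\
\int_0^\infty\!\!\int_0^1|\eta|^2\,d\rho\,dt\lesssim\|X_0\|^2.\label{history}
\end{gather}
\end{lemma}

\begin{proof}
On $J$, the coefficient $\kappa$ is constant and $\sigma=\kappa U_x$, so the integrand on the left of \eqref{elastic} is $e=\kappa^{-1}|\sigma|^2+|V|^2$. Let $\zeta$ be the other endpoint of $J$. We have $X\in C^1([0,\infty);\HH)$, with $U_{xt}=V_x$, $V_t=\sigma_x$ and $\tau\eta_t=-\eta_\rho$. Therefore
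\begin{align*}
\frac{d}{dt}\,2\re\int_J(x-\zeta)V\,\overline{U_x}\,dx&=\int_J(x-\zeta)\,e_x\,dx=|J|\,e(\xi,t)-\int_Je\,dx,\\
\frac{d}{dt}\,\tau\int_0^1(1-\rho)|\eta|^2\,d\rho&=-\int_0^1(1-\rho)\left(|\eta|^2\right)_\rho d\rho=|\eta(0,t)|^2-\int_0^1|\eta|^2\,d\rho .
\end{align*}
Both differentiated quantities are bounded in modulus by $C\|X(t)\|^2\le C\|X_0\|^2$. Integrate over $(0,T)$ and let $T\to\infty$. The first identity gives \eqref{elastic}. The second, together with \eqref{diss}, gives \eqref{history}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-poly}]
Each elastic interval has $\alpha$ or $\beta$ as an endpoint. Choose this endpoint in \eqref{elastic} and use \eqref{trace}. Together with \eqref{inside}, \eqref{history} and $\|X_0\|\lesssim\|\A X_0\|$, this proves \eqref{key}.

Let $X_0\in D(\A^2)$ with $\|\A X_0\|=1$. Then $X(t)\in D(\A^2)$ and $\|\A X(t)\|\le1$. Since $\|X(\cdot)\|$ is nonincreasing, \eqref{key} applied to the datum $X(t)$ gives
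\[
t\,\|X(2t)\|^2\le\int_t^{2t}\|X(s)\|^2\,ds\le K\|X(t)\|^{3/2}.
\]
In other words, $\varphi(t)=t^2\|X(t)\|$ satisfies $\varphi(2t)^2\le16K\varphi(t)^{3/2}$. The maximum $M$ of $\varphi$ on any interval $[0,T]$ thus satisfies $M^2\le16KM^{3/2}$, so $M\le(16K)^2$. By homogeneity,
\[
\|e^{t\A}\A^{-1}F\|\le(16K)^2\,t^{-2}\,\|F\|,\qquad t>0,
\]
for all $F\in D(\A)$, and by density for all $F\in\HH$. Taking $F=\A X_0$ gives the bound on $E$. The contractions $e^{t\A}$ tend to zero pointwise on the dense set $D(\A)$, hence on all of $\HH$.
\end{proof}

\subsection{Kelvin-Voigt damping reaching the fixed end}\label{S2.2}

When $\alpha=0$, the only elastic interval is $(\beta,L)$. It can be controlled from $x=L$, where the trace costs no derivative.

\begin{Theorem}\label{T-exp}
Assume $0=\alpha<\beta<L$ and {\rm(H)}. There are $C,\omega>0$ such that the energy of System \eqref{sys1} satisfies $E(t)\le Ce^{-\omega t}E(0)$ for all $t\ge0$ and $X_0\in\HH$.
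\end{Theorem}

\begin{proof}
Let $X_0\in D(\A^2)$, and take $J=(\beta,L)$ and $\xi=L$ in \eqref{elastic}. The boundary conditions give $|V(L)|+|\sigma(L)|\lesssim|\eta(0)|+|\eta(1)|$. By \eqref{diss}, the right side of \eqref{elastic} is then $\lesssim\|X_0\|^2$. Using also \eqref{inside} and \eqref{history}, we find a constant $K_1>0$ such that
\[
t\,\|X(t)\|^2\le\int_0^\infty\|X(s)\|^2\,ds\le K_1\|X_0\|^2 .
\]
Since $D(\A^2)$ is dense, $\|e^{T\A}\|\le1/2$ for $T=4K_1$. Hence $\|e^{t\A}\|\le2^{1-t/T}$ for all $t\ge0$.
\end{proof}

\section{String with local Kelvin-Voigt damping and a delayed internal feedback}\label{S3}

We turn to System \eqref{sys2}, with $0\le\alpha<\beta\le L$, under the hypothesis
\begin{equation}\tag{H1}
|\delta_2|<\delta_1 .
\end{equation}
The history variable is now the past strain rate, $\eta(\rho,t)=U_{xt}(\cdot,t-\rho\tau)|_I$. It takes values in $Y=L^2(I)$, and $|\eta|$ denotes its norm in $Y$. The energy used in \cite{GNW} is
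\[
E(t)=\frac12\int_0^L\left(\kappa|U_x|^2+|V|^2\right)dx+\frac{\tau|\delta_2|}2\int_0^1|\eta|^2\,d\rho .
\]

\subsection{Well-posedness}
Let $\HH_2=H^1_0(0,L)\times L^2(0,L)\times L^2(0,1;Y)$, with the norm
\[
\|X\|^2=\int_0^L\left(\kappa|U_x|^2+|V|^2\right)dx+\tau\delta_1\int_0^1|\eta|^2\,d\rho ,
\]
so that $2E\le\|X\|^2$. The stress is $\sigma=\kappa U_x+\chi\left(\delta_1\eta(0)+\delta_2\eta(1)\right)$. System \eqref{sys2} becomes $X_t=\A_2X$, where $\A_2$ is given by the formula \eqref{op} on
\[
D(\A_2)=\left\{X\in\HH_2:\ V\in H^1_0(0,L),\ \ \eta\in H^1(0,1;Y),\ \ \eta(0)=V_x|_I,\ \ \sigma\in H^1(0,L)\right\}.
\]

\begin{Proposition}\label{P2}
Under {\rm(H1)}, the operator $\A_2$ has a bounded inverse and generates a contraction semigroup on $\HH_2$. Solutions with data in $D(\A_2)$ satisfy \eqref{diss}.
\end{Proposition}

\begin{proof}
For $X\in D(\A_2)$, an integration by parts gives
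\begin{equation}\label{diss2}
\begin{aligned}
2\re\langle\A_2X,X\rangle&=-2\re\left\langle\delta_1\eta(0)+\delta_2\eta(1),\eta(0)\right\rangle_Y+\delta_1\left(|\eta(0)|^2-|\eta(1)|^2\right)\\
&\le-(\delta_1-|\delta_2|)\left(|\eta(0)|^2+|\eta(1)|^2\right).
\end{aligned}
\end{equation}
For $F=(f,g,h)\in\HH_2$, the equation $\A_2X=F$ amounts to
\[
V=f,\quad \eta(\rho)=f_x|_I-\tau\int_0^\rho h,\quad \sigma(x)=c+\int_0^xg,\quad U(x)=\int_0^x\frac{\sigma-\chi(\delta_1\eta(0)+\delta_2\eta(1))}{\kappa},
\]
with a constant $c$ such that $U(L)=0$. The coefficient of $c$ in $U(L)$ is $\int_0^L\kappa^{-1}>0$. So $c$ exists, is unique, and satisfies $|c|\lesssim\|F\|$. Thus $\|X\|\lesssim\|F\|$ and Theorem \ref{T-LP} applies. On $I$, both $V_x$ and $\sigma-\kappa U_x$ are linear combinations of $\eta(0)$ and $\eta(1)$, so \eqref{diss} follows by integrating \eqref{diss2} along the solution.
\end{proof}

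\subsection{Polynomial and strong stability}

\begin{Theorem}\label{T-int}
Assume $0\le\alpha<\beta\le L$ and {\rm(H1)}. There is $C>0$ such that the energy of System \eqref{sys2} satisfies
\[
E(t)\le\frac{C}{t^4}\,\|\A_2X_0\|^2\qquad\text{for all } t>0,\ X_0\in D(\A_2).
\]
Moreover, $\|e^{t\A_2}X_0\|\to0$ as $t\to\infty$ for every $X_0\in\HH_2$.
\end{Theorem}

\begin{proof}
The boundary conditions play no direct role in Subsection \ref{S2.1.2}. Apart from the form of the norm, the proofs there use only the following facts:
\begin{enumerate}
\item[(i)] the generator has the form \eqref{op}, and $V$, $\sigma$, $\eta$ are of class $H^1$ on its domain;
\item[(ii)] $\sigma=\kappa U_x$ outside $I$;
\item[(iii)] the generator has a bounded inverse, the semigroup is contractive, and \eqref{diss} holds.
\end{enumerate}
For $\A_2$, facts (i) and (ii) hold by definition, and (iii) is Proposition \ref{P2}. The identity for $\eta$ in the proof of Lemma \ref{L-el} does not involve $J$, and it holds for $Y$-valued functions because $(|\eta|^2)_\rho=2\re\langle\eta_\rho,\eta\rangle_Y$. Hence Lemmas \ref{L-visc} and \ref{L-el} and the proof of Theorem \ref{T-poly} apply word for word to $\A_2$.
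\end{proof}

\begin{Remark}\label{R-space}
In \cite[Section 3]{GNW}, where $\delta_2\neq0$, the history variable is the past velocity $\tilde\eta$, normed through $\tilde\eta_x$, and $U$, $V$, $\tilde\eta$ are required to have mean zero on $I$. We omit these constraints, which the evolution does not preserve: $\frac{d}{dt}\int_IV\,dx=\sigma(\beta)-\sigma(\alpha)$ need not vanish. The map $(U,V,\tilde\eta)\mapsto(U,V,\tilde\eta_x)$ sends the domain defined there into $D(\A_2)$, preserves the energy, and preserves the graph norm up to equivalence. So Theorem \ref{T-int} covers all the data of \cite[Theorem 3.2]{GNW}.
\end{Remark}

\appendix
\section{Standard results used}\label{SA}

We use the Lumer-Phillips theorem in the following form; see \cite[Sections 1.2 and 1.4]{Pazy}. Its usual range condition holds because $\lambda-A=-(1-\lambda A^{-1})A$ is onto for small $\lambda>0$.

\begin{Theorem}[Lumer-Phillips]\label{T-LP}
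Let $A$ be a linear operator in a Hilbert space $H$ with $\re\langle AX,X\rangle\le0$ on $D(A)$. Suppose that $A:D(A)\to H$ is bijective and that $A^{-1}$ is bounded on $H$. Then $A$ generates a $C_0$-semigroup of contractions, and $D(A^2)$ is dense in $H$. For $X_0\in D(A)$, the function $X(t)=e^{tA}X_0$ lies in $C^1([0,\infty);H)\cap C([0,\infty);D(A))$, and $X'(t)=AX(t)=e^{tA}AX_0$.
\end{Theorem}

The next inequalities are cases of those of Gagliardo and Nirenberg \cite{Nir}. We include the usual scaling proof.

\begin{lemma}\label{L-GN}
For $f\in H^2(I)$ and $\xi\in\overline I$,
\[
\|f\|_{H^2(I)}\lesssim\|f\|_{L^2(I)}+\|f''\|_{L^2(I)},\qquad |f(\xi)|\lesssim\|f\|_{L^2(I)}^{3/4}\|f\|_{H^2(I)}^{1/4}.
\]
\end{lemma}

\begin{proof}
Put $a=\|f\|_{L^2(I)}$ and $b=\|f''\|_{L^2(I)}$; we may assume $a>0$. For $0<h\le|I|$, choose an interval $J\subset\overline I$ of length $h$ containing $\xi$. The affine function $p(x)=f(\xi)+f'(\xi)(x-\xi)$ satisfies $|f-p|\le h^{3/2}b$ on $J$, by Taylor's formula. All norms on the affine functions on $[0,1]$ are equivalent, so rescaling gives
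\[
|f(\xi)|+h|f'(\xi)|\lesssim h^{-1/2}\|p\|_{L^2(J)}\le h^{-1/2}\left(a+h^2b\right),
\]
uniformly in $\xi$ and $h$. Take $h=|I|$ for the first inequality and $h=|I|\sqrt{a/(a+b)}$ for the second.
\end{proof}

\end{document}
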